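# A Short Regret Analysis for Contextual Bandits with Unbounded Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonparametric contextual bandits with unbounded contexts, Zhao et al. (2025) state that an adaptive nearest neighbor method has regret $\tilde O\big(T^{1-\frac{(\alpha+1)\beta}{\alpha+(d+2)\beta}}+T^{1-\beta}\big)$, where $\alpha$ and $\beta$ are the margin and tail parameters. We give a short proof of this bound. One hypothesis must first be corrected: the theorem is false as printed, since its assumptions allow regret of order $T/\ln^2T$. We therefore impose the tail condition on the lower density of the contexts. This form follows from the printed one under the usual minimal mass assumption, and it is automatic under bounded support or a moment bound. The proof covers the unchanged algorithm and the full range of $\alpha$ and $\beta$, and it improves the logarithmic factors.

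## 1. Introduction

In a contextual bandit problem, a learner repeatedly observes a context, takes an action, and sees the reward of that action only. For Lipschitz rewards and a context density bounded below on a cube, the optimal regret is well understood (Rigollet & Zeevi, 2010; Perchet & Rigollet, 2013). Zhao et al. (2025) extended this study to heavy-tailed contexts. Their main result, Theorem 6, bounds the regret of an adaptive $k$ nearest neighbor (kNN) method by $\tilde O(T^{1-\gamma})$, where

$$\gamma=\min\left\{\frac{(\alpha+1)\beta}{\alpha+(d+2)\beta},\ \beta\right\}<1.\tag{1}$$

To our knowledge, theirs is the only existing argument for this result. It draws on eight lemmas and involves a hyperplane arrangement, an expected sample density, an auxiliary random variable, and estimates over five regions. It also has a gap. The comparison taken from their Lemmas 7 and 13 needs the auxiliary density to be of constant order across a ball, but that density vanishes wherever the context density is below $1/T$. Theorem 1 below shows that no argument can close this gap under the printed assumptions.

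In this paper, we correct the tail condition and prove the bound in three steps. First, an action with suboptimality gap $\delta$ causes regret $O(\ln T/\delta)$ in a ball of radius proportional to $\delta$. Second, outside a region that is bounded trivially, this cost is dominated by the integral of one explicit function $\phi$ over a ball five times smaller. Vitali's covering lemma then bounds the regret of the action by $T\,\mathbb E[\phi(X)]$, up to constants. Third, one tail integral bounds $\mathbb E[\phi(X)]$.

| | Tail condition on | $\beta\ne\frac1{d+2}$ | $\beta=\frac1{d+2}$ |
|---|---|---|---|
| Claimed by Zhao et al. (2025) | density | $T^{1-\gamma}\ln T$ | $T^{1-\gamma}\ln^2T$ |
| Counterexample (Theorem 1) | density | $\Omega(T/\ln^2T)$ | $\Omega(T/\ln^2T)$ |
| Lower bound (Theorem 2) | lower density | $\Omega(T^{1-\gamma})$ | $\Omega(T^{1-\gamma})$ |
| Upper bound (Theorem 3) | lower density | $T^{1-\gamma}\ln^\gamma T$ | $T^{1-\gamma}\ln^{1+\gamma}T$ |

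*Table 1. Dependence of the regret on $T$. At $\beta=1/(d+2)$, Zhao et al. print the exponent $\frac{d+2}{d+1}$. The table shows the exponent $1-\gamma=\frac{d+1}{d+2}$ from their appendix.*

### 1.1. Contribution

- We give a short proof of the regret bound, with smaller logarithmic factors. The whole proof is in Appendices D and E, and Vitali's lemma is the only result it quotes.
- We show that the printed tail condition is insufficient, for this method and for every other.
- We verify that the correction leaves the exponent $1-\gamma$ minimax optimal.

## 2. Related Work

**Nonparametric contextual bandits.** The algorithm and the exponent (1) are due to Zhao et al. (2025), and our function $\phi$ is a modification of the integrand in their analysis. Arya (2025) uses a similar auxiliary variable argument for batched bandits. The closest earlier analysis is that of Reeve et al. (2018), who count the pulls of a suboptimal action in a small set, in the spirit of Auer et al. (2002) and Slivkins (2014). Our Lemmas 1 and 2 adapt that argument. Reeve et al. then sum over nested partitions, assuming a uniform lower bound on the mass of balls, which unbounded supports cannot satisfy.

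**Nearest neighbor methods.** The density tail condition comes from classification (Gadat et al., 2016; Zhao & Lai, 2021). Both papers pair it with a minimal mass assumption, which Zhao et al. (2025) omit. Our form of the tail condition, and the examples illustrating it, are taken from Reeve et al. (2021).

**Covering arguments.** The choice of radius in Lemma 3 adapts a familiar device from harmonic analysis: enlarge a ball until its mass stops growing quickly. Related ideas appear in Fefferman & Stein (1972), Peres & Solomyak (2000) and Tolsa (2001).

## 3. Preliminaries

Let $\mathcal A$ be a finite set of actions, and let $T\ge3$. The context $X_t\in\mathcal X\subseteq\mathbb R^d$ is drawn independently of the past from a distribution $\mu$ with density $f$. The learner takes action $A_t$ and observes $Y_t=\eta_{A_t}(X_t)+W_t$. The suboptimality gap of action $a$ is $\Delta_a=\max_{a'}\eta_{a'}-\eta_a$, and the expected regret is

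$$R=\sum_{a\in\mathcal A}R_a,\qquad R_a=\mathbb E\sum_{t=1}^T\Delta_a(X_t)\mathbf 1(A_t=a).$$

**Assumption 1.** For constants $0\le\alpha\le d$, $M\ge1$ and $C_\alpha,\sigma,L>0$, and for all $a$ and $t$:

(a) $\mathrm P(0<\Delta_a(X)<u)\le C_\alpha u^\alpha$ for all $u>0$;

(b) $\mathbb E[e^{\theta W_t}\mid X_{1:t},A_{1:t},W_{1:t-1}]\le e^{\theta^2\sigma^2/2}$ for all $\theta\in\mathbb R$;

(c) $\eta_a$ is $L$-Lipschitz;

(d) $\Delta_a\le M$.

These are Assumptions 1 and 3(b) of Zhao et al. (2025). We have made the conditioning in (b) explicit, and it includes the independent noise that their proof uses. Their remaining hypothesis is

$$\mathrm P(f(X)\le u)\le C_\beta u^\beta\quad\text{for all }u>0.\tag{2}$$

However, a large value of $f(x)$ does not guarantee that samples fall near $x$. We replace $f$ by the *lower density*

$$\omega(x)=\inf_{0<r\le1}\frac{\mu(B(x,r))}{r^d},$$

where $B(x,r)$ is the closed Euclidean ball.

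**Assumption 2.** For some $\beta,C_\beta>0$, we have $\mathrm P(\omega(X)\le u)\le C_\beta u^\beta$ for all $u>0$.

**Example 1.** Suppose that (2) holds together with the minimal mass assumption: $\mu(B(x,r))\ge\kappa f(x)r^d$ for all $x$ and all $r\le r_0$, where $\kappa,r_0>0$. Then Assumption 2 holds with the same $\beta$.

**Example 2.** Assumption 2 holds with $\beta=1$ if the support is bounded. It holds for all $\beta\le p/(p+d)$ if $\mathbb E\|X\|^p<\infty$.

Both examples are verified in Appendix A. The second shows that the two classes of distributions that Zhao et al. give as examples of (2) need no additional hypothesis.

Constants hidden in $\lesssim$ and $\gtrsim$ may depend on $d$ and on the parameters of the assumptions, but not on $T$ or $|\mathcal A|$.

We use **Vitali's lemma** in the following form (Evans & Gariepy, 2015). Every family of closed balls in $\mathbb R^d$ with positive, uniformly bounded radii has a countable disjoint subfamily whose concentric fivefold enlargements cover the union of the family.

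## 4. Minimax Analysis

We first show that condition (2) has to be changed.

**Theorem 1.** *For every $d$, there is a two-action instance satisfying Assumption 1 for all $\alpha\in[0,d]$ and (2) for all $\beta>0$, on which Algorithm 1 below has $R\gtrsim T/\ln^2T$ for all large $T$. With the same density, every policy has regret $\gtrsim T/\ln^2T$ for some rewards satisfying Assumption 1.*

*Proof (outline).* Let $f=1$ on a union of small cubes that are far apart. Each cube must be learned separately. See Appendix B. ∎

The correction does not make the problem easier than Zhao et al. intended, since their lower bound persists.

**Theorem 2.** *Let $\mathcal F$ be the class of two-action instances satisfying Assumptions 1 and 2, with $L=M=\sigma=1$ and sufficiently large $C_\alpha,C_\beta$. Then $\inf_\pi\sup_{\mathcal F}R\gtrsim T^{1-\gamma}$, where $\pi$ ranges over all policies.*

*Proof (outline).* We use the construction of Zhao et al., which builds on Rigollet & Zeevi (2010), and pack the low-density cells together. See Appendix C. ∎

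## 5. Nearest Neighbor Method with Adaptive $k$

We recall the method of Zhao et al. (2025). Let $\rho_{a,t,j}$ be the distance from $X_t$ to its $j$-th nearest neighbor in $\{X_i:i<t,\ A_i=a\}$, or $\infty$ if there are fewer than $j$ such points. Ties in distance are broken by time index. Put

$$\ell=\ln T,\qquad b_k=\sqrt{\frac{2\sigma^2}{k}\ln(dT^{2d+3}|\mathcal A|)}.$$

> **Algorithm 1** (Zhao et al., 2025). At each step $t$, observe $X_t$ and proceed as follows.
>
> 1. For each $a$, let $k_{a,t}$ be the largest $j\ge1$ with $L\rho_{a,t,j}\le\sqrt{\ell/j}$, or $0$ if there is none.
> 2. If $k_{a,t}=0$, set $\hat\eta_{a,t}=\infty$. Otherwise, with $k=k_{a,t}$, set $\hat\eta_{a,t}=\bar Y_{a,t}+b_k+L\rho_{a,t,k}$, where $\bar Y_{a,t}$ is the average reward of these $k$ neighbors.
> 3. Take an action $A_t$ that maximizes $\hat\eta_{a,t}$.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

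$$R\lesssim\begin{cases}|\mathcal A|\,T^{1-\gamma}\ln^{\gamma}T&\text{if }\beta\ne\frac1{d+2},\\[2pt]|\mathcal A|\,T^{1-\gamma}\ln^{1+\gamma}T&\text{if }\beta=\frac1{d+2}.\end{cases}$$

The proof is given in Appendix D.

**Remark 1.** Since $\gamma<1$, Theorem 3 and Example 1 give Theorem 6 of Zhao et al. for all $\alpha$ and $\beta$, once the minimal mass assumption is added.

**Remark 2.** Suppose that $\omega$ is bounded below on $\mathcal X$, as it is for a density bounded below on a cube. Taking $\epsilon$ to be a suitable multiple of $(\ell/T)^{1/(d+2)}$ in (5) below makes the last two terms vanish. This gives $R\lesssim|\mathcal A|T(\ell/T)^{\frac{1+\alpha}{d+2}}$, the bound of their Theorem 5.

## 6. Conclusion

Once the tail condition is stated for the lower density, the regret bound of the adaptive kNN method follows from a local count of pulls, one covering, and one integral. The margin and tail conditions enter only in the integral. Other tail behaviors can therefore be studied directly from inequality (4).

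## A. Examples of Heavy-tailed Distributions

In Example 1, we have $\omega\ge\kappa\min(r_0,1)^df$, and the claim follows.

For Example 2, we follow Reeve et al. (2021). Fix $D\ge1$ and $u>0$. For each $x\in B(0,D)$ with $\omega(x)\le u$, choose $r_x\le1$ such that $\mu(B(x,r_x))\le2ur_x^d$. Apply Vitali's lemma to the balls $B(x,r_x/5)$. The selected balls are disjoint and lie in $B(0,2D)$, so their radii satisfy $\sum_i(r_{x_i}/5)^d\le(2D)^d$. Hence

$$\mathrm P(\omega(X)\le u)\le2(10D)^du+\mathrm P(\|X\|>D).$$

For bounded support, choose $D$ so that the last term is zero. Under the moment condition, for $u\le1$, take $D=u^{-1/(p+d)}$ and apply Markov's inequality. The case $u>1$ is trivial. ∎

## B. Proof of Theorem 1

For $j\ge2$, let $p_j=c_0/(j\ln^2j)$, with $c_0$ chosen so that $\sum_jp_j=1$. Let $f=1$ on the union $\mathcal X$ of the cubes $Q_j=4^je_1+[0,p_j^{1/d}]^d$. Set $\eta_2=0$, set $\eta_1=v_j\in\{-1,1\}$ on $Q_j$, and let the noise be standard normal. Assumption 1 and (2) hold with $C_\alpha=C_\beta=L=M=\sigma=1$.

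Consider the indices with $T/(2\ln^2T)\le j\le T/\ln^2T$. They satisfy $Tp_j\ge c_0$, so each of these cubes is visited at least twice with probability $\gtrsim1$.

For large $T$, each such cube has diameter at most $\sqrt\ell$ and lies farther than $\sqrt\ell$ from all other cubes. At its second visit, Algorithm 1 gives a finite index to the action used at the first visit and an infinite index to the other action. Both actions are therefore taken, at a cost of $1$. Thus $R\gtrsim T/\ln^2T$ for any fixed signs.

For an arbitrary policy, draw the signs independently and uniformly. The first visit to each cube then costs $1/2$ in expectation, so some choice of signs gives $R\gtrsim T/\ln^2T$. ∎

Requiring $f>0$ on all of $\mathbb R^d$ would not rescue the printed statement. Take $\eta_1\equiv1$ and average $f$ with the standard Gaussian density. Then (2) holds for every $\beta<1$. With probability tending to one, no Gaussian draw falls within $\sqrt\ell$ of the cubes considered above, so Algorithm 1 still has $R\gtrsim T/\ln^2T$.

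## C. Proof of Theorem 2

Let $s=T^{-\beta/(\alpha+(d+2)\beta)}$ if $\beta>1/(d+2)$, and let $s=1$ otherwise. Put $m=1/(Ts^{d+2})$. In both cases,

$$m^\beta\le s^\alpha\le1,\qquad m^{\beta-1}\ge s^d,\qquad sm^\beta=T^{-\gamma}.$$

Let $N=\lfloor m^{(\beta-1)/d}/s\rfloor\ge1$. Divide $[0,Ns]^d$ into cubes of side $s$, and let $Q_1,\dots,Q_{N^d}$ be the concentric cubes of side $s/2$. Set $f=m$ on their union, which then has mass $p\in[4^{-d}m^\beta,2^{-d}m^\beta]$. Set $f=1-p$ on $Q_0=[-1,0]^d$.

**Tail condition.** On $Q_0$ we have $\omega\gtrsim1$. Now let $x\in Q_j$ with $j\ge1$, and let $r\le1$. If $r\le2\sqrt d\,Ns$, the small cubes occupy volume $\gtrsim r^d$ in $B(x,r)$. Otherwise $B(x,r)$ contains $B(0,r/2)$, which has mass $\gtrsim r^d$. So $\omega\gtrsim m$ on the small cubes, and Assumption 2 follows from $p\le m^\beta$.

**Rewards.** Set $\eta_2=0$. Set $\eta_1=0$ on $Q_0$ and $\eta_1=v_js/4$ on $Q_j$, with independent uniform signs $v_j$. Let the noise be standard normal. The rewards are $1$-Lipschitz, and $p\le s^\alpha$ gives the margin condition with $C_\alpha=4^\alpha$.

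**Regret.** Fix a policy and all signs except $v_j$. The two resulting laws of the history have Kullback–Leibler divergence at most $Tm(s/2)^d\cdot s^2/8\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Given $X_t\in Q_j$, the action is therefore wrong with probability at least $3/8$. The regret, averaged over the signs, is at least $\frac38\cdot\frac s4\cdot Tp\gtrsim T^{1-\gamma}$. ∎

## D. Proof of Theorem 3

We may assume $|\mathcal A|\le T$, since otherwise $R\le MT\le M|\mathcal A|$ already gives the result. Fix an action $a$, write $\Delta=\Delta_a$, and set

$$K=\max\{M,\ 2+2\sigma\sqrt{6d+8}\},\qquad c=\min\left\{\frac1M,\ \frac1{60KL}\right\}.$$

Since $\Delta$ is $2L$-Lipschitz,

$$\tfrac12\Delta(z)\le\Delta(x)\le2\Delta(z)\qquad\text{whenever }\|x-z\|\le10c\Delta(z).\tag{3}$$

The first two lemmas bound the regret inside one ball.

**Lemma 1.** *There is an event $E$ of probability at least $1-1/T$ on which $k_{a,t}\Delta(X_t)^2\le K^2\ell$ at every step with $A_t=a$.*

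**Lemma 2.** *On $E$, for every $z$ with $\Delta(z)>0$, the steps with $A_t=a$ and $X_t\in B(z,10c\Delta(z))$ have total regret at most $10K^2\ell/\Delta(z)$.*

The third lemma bounds this cost by an integral. With $n=T/\ell$ and $q=d+\frac32$, define

$$h=(n\omega)^{-\frac1{d+2}},\qquad \phi=\Delta\min\{1,(h/\Delta)^q\}.$$

Here $h=\infty$ where $\omega=0$, and $\phi=0$ where $\Delta=0$. The exponent is chosen so that $q<d+2$, which Lemma 3 needs, and $q>d+1$, which the final integration needs.

**Lemma 3.** *If $\Delta(z)>h(z)$, then* $\displaystyle\frac{\ell}{\Delta(z)}\lesssim T\int_{B(z,2c\Delta(z))}\phi\,d\mu$.

The lemmas are proved in Appendix E.

**Bound of $R_a$.** Where $\Delta\le h$ we have $\Delta=\phi$, so these contexts contribute at most $T\,\mathbb E[\phi(X)]$. For the remaining contexts, Vitali's lemma gives nonrandom points $z_i\in\{\Delta>h\}$ such that the balls $B(z_i,2c\Delta(z_i))$ are disjoint and the balls $B(z_i,10c\Delta(z_i))$ cover $\{\Delta>h\}$. The three lemmas yield

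$$R_a\le MT\,\mathrm P(E^c)+T\,\mathbb E[\phi(X)]+\sum_i\frac{10K^2\ell}{\Delta(z_i)}\lesssim1+T\,\mathbb E[\phi(X)].\tag{4}$$

**Bound of $\mathbb E[\phi(X)]$.** Let $0<\epsilon\le M$ and $y>0$. If $\phi>y$ and $h\le\epsilon$, then $\Delta>0$ and $y<\epsilon^q\Delta^{1-q}$. By the margin condition,

$$\mathrm P(\phi>y)\le\mathrm P(h>\epsilon)+C_\alpha\epsilon^\alpha(\epsilon/y)^{\frac{\alpha}{q-1}}.$$

This is integrable over $0<y<\epsilon$, because $\alpha\le d<q-1$. For $y\ge\epsilon$, we use $\phi\le\min(M,h)$ instead. Together these give

$$\mathbb E[\phi(X)]\lesssim\epsilon^{1+\alpha}+\epsilon\,\mathrm P(h>\epsilon)+\int_\epsilon^M\mathrm P(h>y)\,dy.\tag{5}$$

Assumption 2 gives $\mathrm P(h>y)\le C_\beta(ny^{d+2})^{-\beta}$. Take $\epsilon=n^{-\beta/(\alpha+(d+2)\beta)}\le1$, so that $(n\epsilon^{d+2})^{-\beta}=\epsilon^\alpha$. Then

$$\mathbb E[\phi(X)]\lesssim\epsilon^{1+\alpha}+n^{-\beta}\int_\epsilon^My^{-(d+2)\beta}\,dy.$$

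The last term is $O(\epsilon^{1+\alpha})$ if $(d+2)\beta>1$, is $O(n^{-\beta})$ if $(d+2)\beta<1$, and is $O(n^{-\beta}\ln T)$ if $(d+2)\beta=1$. Since $\max(\epsilon^{1+\alpha},n^{-\beta})=n^{-\gamma}$, substituting into (4) and summing over $a$ proves the theorem. ∎

## E. Proof of Lemmas

### E.1. Proof of Lemma 1

Condition on $X_{1:T}$. Assumption 1(b) remains valid, because the contexts after any step are independent of everything up to that step.

For each $t$, order the steps $i<t$ by the distance from $X_i$ to $X_t$. This order is now nonrandom. Fix an initial segment $I$ of it and an action $a'$, and let

$$S=\sum_{i\in I}W_i\mathbf 1(A_i=a'),\qquad N=\sum_{i\in I}\mathbf 1(A_i=a').$$

Conditioning successively in time gives $\mathbb E\,e^{\theta S-\theta^2\sigma^2N/2}\le1$. For $1\le k\le T$, Markov's inequality with $\theta=\pm b_k/\sigma^2$ gives

$$\mathrm P(N=k,\ |S|>kb_k)\le2e^{-kb_k^2/(2\sigma^2)}\le\frac{2}{T^5|\mathcal A|}.$$

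There are at most $T^3|\mathcal A|$ choices of $(t,I,k,a')$. Let $E$ be the event that none of these deviations occurs. Then $\mathrm P(E)\ge1-1/T$.

The $k$ nearest neighbors with action $a'$ are exactly the steps with that action in some initial segment. On $E$, the Lipschitz condition therefore gives, whenever $k=k_{a',t}\ge1$,

$$0\le\hat\eta_{a',t}-\eta_{a'}(X_t)\le2b_k+2L\rho_{a',t,k}\le K\sqrt{\ell/k}.$$

The last step uses the definition of $k_{a',t}$ and $dT^{2d+3}|\mathcal A|\le T^{3d+4}$. The first inequality also holds when $k=0$.

If $A_t=a$, it follows that $\hat\eta_{a,t}\ge\max_{a'}\eta_{a'}(X_t)$. Hence either $k_{a,t}=0$ or $\Delta(X_t)\le K\sqrt{\ell/k_{a,t}}$. ∎

### E.2. Proof of Lemma 2

Put $\delta=\Delta(z)$ and $j=\lfloor4K^2\ell/\delta^2\rfloor+1$. Since $\delta\le K$ and $\ell\ge1$, we have $j\le5K^2\ell/\delta^2$.

Suppose that $X_t$ lies in the ball and that $a$ has already been taken $j$ times there. Then

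$$L\rho_{a,t,j}\le20Lc\delta\le\frac{\delta}{3K}\le\sqrt{\ell/j},$$

so $k_{a,t}\ge j$. By (3), $k_{a,t}\Delta(X_t)^2\ge j\delta^2/4>K^2\ell$, and Lemma 1 gives $A_t\ne a$. Thus $a$ is taken at most $j$ times in the ball, each time at a cost of at most $2\delta$. ∎

### E.3. Proof of Lemma 3

Put $\delta=\Delta(z)$, $r=c\delta\le1$, $u=1/(n\delta^{d+2})$ and $\lambda=4^d$. Note that $h=\delta(u/\omega)^{1/(d+2)}$. Consider the balls $B_j=B(z,(2-2^{-j})r)\subseteq B(z,2r)$ for $j\ge0$.

The hypothesis means that $\omega(z)>u$, so $\mu(B_0)\ge ur^d$. Since $\mu(B_j)\le1$ for all $j$, there is a largest $j$ with

$$\mu(B_j)\ge\lambda^{qj}ur^d.$$

For $x\in B_j$, the ball $B(x,2^{-j-1}r)$ lies in $B_{j+1}$. By the maximality of $j$,

$$\omega(x)\le2^{d(j+1)}\lambda^{q(j+1)}u=\lambda^{(d+2)(j+1)}u.$$

Hence $h(x)\ge\delta\lambda^{-(j+1)}$, and (3) gives $\phi\ge\frac\delta2(2\lambda^{j+1})^{-q}$ on $B_j\cap\mathcal X$. On integrating, the powers $\lambda^{qj}$ cancel:

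$$T\int_{B_j}\phi\,d\mu\ge\frac{T\delta\,ur^d}{2(2\lambda)^q}=\frac{c^d}{2(2\lambda)^q}\cdot\frac\ell\delta.\qquad∎$$
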